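# Learning Iterated Conditional Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan et al. (2026) determined when the average label over the neighborhood of a point is PAC learnable. We ask what happens when the averaging is repeated $k$ times. We characterize learnability at every depth, for every concept class and neighborhood graph. For the full class on a graph with finite independence number $\alpha$, we prove that the sample complexity is bounded, polynomial, or exponential in $k$, and identify the graphs of each type. Its worst-case growth is linear on undirected graphs and $B^{k+O(\sqrt k)}$ on directed graphs, where $B\ln B-B+1=\alpha$. On every infinite tournament the base is exactly $e$. The exponential rates come from a sharp extension of Hardy's inequality to arbitrary directed graphs.

**Keywords:** PAC learning, random walks, independence number, Hardy's inequality

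## 1. Introduction

We study the problem of learning averages of averages. Let $G$ be a directed graph on a domain $\mathcal X$, and let $N[x]$ consist of $x$ and its out-neighbors. A distribution $\mathcal D$ on $\mathcal X$ defines the operator
$$Pf(x)=\mathbb E_{x'\sim\mathcal D}\bigl[f(x')\mid x'\in N[x]\bigr].$$
In the model of Bressan et al. (2026), the learner sees points drawn from an unknown $\mathcal D$ and labeled by an unknown concept $c$, and must predict $Pc$. We keep the data and the loss, and change the target to $P^kc$. We call $k$ the *depth*.

This target describes the opinions in a population after $k$ rounds in which everyone adopts the mean opinion of their neighborhood (DeGroot, 1974). It is also the output of $k$ mean-aggregation layers applied to the whole population.

Since $P$ is a smoothing operator, one might expect depth to make learning easier. However, $P$ is itself unknown, and repeated averaging can make the values of most points depend on a region that the sample has missed. We determine how quickly this can happen.

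### 1.1 Main results

Our first result characterizes learnability at depth $k$ (Theorem 1). At depth one, the obstructions are large independent sets that are either shattered or adjacent to the opposite label. Replacing "adjacent to" by "within distance $k$ of" gives the wrong answer. The correct obstruction is a *funnel*: many walks to the opposite label that start in an independent set and merge within two steps.

We then determine the cost of depth for the full concept class. It is polynomial if the acyclic induced subgraphs of $G$ have bounded size, and at least of order $e^k$ otherwise (Theorem 2). Theorem 3 gives the following worst-case sample complexities for squared loss $\varepsilon$.

| Graphs | Sample complexity |
|---|---|
| Undirected, independence number $\alpha\ge2$ | $\Theta(\alpha k/\varepsilon)$ |
| Largest acyclic set of size $r\ge2$, with $k\ge24r$ | $\Theta(k/r)^r/\varepsilon$ |
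| Directed, independence number $\alpha$, with $\alpha,\varepsilon$ fixed | $B_\alpha^{\,k+O(\sqrt k)}$ |

Here $B_\alpha\ge e$ is the solution of
$$B\ln B-B+1=\alpha .$$
Thus $B_1=e$, $B_2\approx3.59$, and $B_\alpha\sim\alpha/\ln\alpha$.

One algorithm attains all three bounds. It simulates a random walk by rejection sampling. For the last bound we find the largest possible $L^p$ norm of $P$ given $\alpha$ (Theorem 4). In particular, Hardy's inequality holds with its classical constant on every tournament.

### 1.2 Further related work

Bressan et al. (2026) treat $k=1$, and iteration is not among the extensions they propose. Convergence results for mean-aggregation networks on sampled graphs, such as those of Maskey et al. (2022), assume a lower bound on the degrees. We make no such assumption, and small degrees are the source of all our exponential rates. Random-walk probabilities have also been studied in query models (Bertram et al., 2025), where the algorithm can ask for neighbors of a vertex. Our learner has to wait for them.

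Lemma 7 extends the inequality of Caro (1979) and Wei (1981) along a random walk. Its time-zero case for weighted directed graphs appears in Alon et al. (2017).

The constant in Theorem 4 is known from maximal inequalities. It is Hardy's constant for $\alpha=1$, and that of Grafakos and Montgomery-Smith (1997) for $\alpha=2$. Cichomski and Osękowski (2022) obtained it for unions of $\alpha$ filtrations and for a star of $\alpha$ segments. We use the final integration argument of these papers and adapt their extremal example. The new step is the comparison of an arbitrary graph, whose neighborhoods need not be nested, with that extremal case.

## 2. Learning iterated averages

Graphs are directed, possibly infinite, and may have anti-parallel edges. A graph is *undirected* if its edge relation is symmetric. A set is *independent* if it spans no edge, and *acyclic* if it spans no directed cycle, where two anti-parallel edges count as a cycle. The suprema of the sizes of such sets are $\alpha(G)$ and $\operatorname{mas}(G)$. They coincide for undirected graphs. All sets and functions that appear, including concepts, are assumed measurable.

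Write $d(x)=\mathcal D(N[x])$, and put $Pf(x)=f(x)$ when $d(x)=0$. A *walk* of length $j$ is a sequence $(x_0,\dots,x_j)$ with $x_{i+1}\in N[x_i]$. We write $X_0,X_1,\dots$ for the Markov chain with transition operator $P$, started from $\mathcal D$ unless stated otherwise. Then $P^kc(x)=\mathbb E[c(X_k)\mid X_0=x]$. Norms of functions on $\mathcal X$ are taken with respect to $\mathcal D$.

**Definition (Sample complexity).** Fix $G$ and $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. Let $m_k(\varepsilon)$ be the least $m$ for which some learner, given $m$ i.i.d. labeled examples, returns $h:\mathcal X\to[0,1]$ with
$$\mathbb E\,\|h-P^kc\|_2^2\le\varepsilon\qquad\text{for all }\mathcal D\text{ and all }c\in\mathcal C .$$
The pair $(G,\mathcal C)$ is *learnable at depth $k$* if $m_k(\varepsilon)<\infty$ for every $\varepsilon>0$.

The loss is bounded, so requiring a high-probability guarantee gives the same notion of learnability.

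Let $\alpha_1$ be the supremum of the sizes of independent sets shattered by $\mathcal C$. Let $\alpha_2$ be the supremum, over $c\in\mathcal C$, of the sizes of independent sets whose vertices all have an oppositely labeled out-neighbor. Bressan et al. (2026) proved that $(G,\mathcal C)$ is learnable at depth one if and only if $\alpha_1+\alpha_2<\infty$.

**Definition (Funnels).** A *funnel* of length $j\ge1$ and width $n$ for $c$ is a family of walks
$$(x_i,\,y_i,\,w_2,\dots,w_j),\qquad i=1,\dots,n,$$
with the following properties:

- The $x_i$ are distinct, form an independent set, and have the same label.
- The vertices $w_2,\dots,w_j$ do not depend on $i$.
- Every walk ends at a vertex with the other label. For $j=1$, this vertex is $y_i$.

Let $\beta_k$ be the supremum of the widths of funnels of length at most $k$, over all $c\in\mathcal C$.

Since $\beta_1\le\alpha_2\le2\beta_1$, the following theorem extends the characterization at depth one.

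**Theorem 1.** For every $k\ge1$, the pair $(G,\mathcal C)$ is learnable at depth $k$ if and only if $\alpha_1+\beta_k<\infty$.

For the full class we have $\beta_k\le\alpha_1=\alpha(G)$, so depth affects only the sample complexity.

**Theorem 2 (Trichotomy).** Let $\mathcal C$ be the full class, $\alpha=\alpha(G)<\infty$, $r=\operatorname{mas}(G)$, and $0<\varepsilon\le10^{-4}$.

1. If $G$ is a disjoint union of complete undirected graphs, then $m_k(\varepsilon)=m_1(\varepsilon)$.
2. If it is not, and $r<\infty$, then $\Omega(k/\varepsilon)\le m_k(\varepsilon)\le O\bigl(\binom{k+r}{r}/\varepsilon\bigr)$.
3. If $r=\infty$, then for all sufficiently large $k$,
$$e^k/4\le m_k(\varepsilon)\le B_\alpha^k\,(1/\varepsilon)^{O(\sqrt k\,\ln B_\alpha)} .$$

**Theorem 3 (Worst-case rates).** Let $\mathcal C$ be the full class and $0<\varepsilon\le10^{-4}$.

1. Every undirected graph with independence number $\alpha$ has $m_k(\varepsilon)=O(\alpha k/\varepsilon)$. For each $\alpha\ge2$, some such graph has $m_k(\varepsilon)=\Omega(\alpha k/\varepsilon)$.
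2. For $r\ge2$, the directed cycle on $r+1$ vertices has $\operatorname{mas}=r$ and $m_k(\varepsilon)=\Omega\bigl((\frac{k}{12r})^r/\varepsilon\bigr)$ for $k\ge24r$.
3. For each $\alpha\ge1$, some graph with independence number $\alpha$ has $m_k(\varepsilon)\ge B_\alpha^k/2$ for all sufficiently large $k$.

The implied constants in both theorems are absolute.

## 3. Examples and special cases

Our first two examples use a single known concept, so $\alpha_1=0$.

**Each depth is a different problem.** Let infinitely many independent vertices point to the start of a directed path $z_1\to\dots\to z_{k+1}$. Give label 1 to $z_{k+1}$ alone. Then $\beta_k<\infty=\beta_{k+1}$, so learning is possible at depth $k$ and impossible at depth $k+1$.

**Distance does not determine learnability.** Take disjoint undirected paths $x_i-y_i-z_i$ for $i\in\mathbb N$. Make the $y_i$ a clique and the $z_i$ a clique, and give label 1 exactly to the $z_i$. The $x_i$ form an infinite independent set at distance two from the opposite label. Yet $\beta_2=2$, so depth two is learnable. Depth three is not, because of the walks $(x_i,y_i,y_1,z_1)$.

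### 3.1 Special neighborhood graphs

**Metric balls.** Consider the full class on a totally bounded metric space. Closed balls of a common radius $\rho$ give an undirected graph, so the cost of depth is at most linear. If the radii vary but are all at least $\rho$, every acyclic set is $\rho$-separated, and the cost is at most polynomial.

**Tournaments.** Every infinite tournament has $\alpha=1$ and contains arbitrarily large transitive subtournaments. For the full class and fixed $\varepsilon\le10^{-4}$, Theorem 2 therefore gives
$$m_k(\varepsilon)=e^{k+O(\sqrt k)} .$$
At depth one, tournaments and complete graphs both need only $\widetilde O(1/\varepsilon)$ examples. Depth separates them exponentially.

## 4. Main results

### 4.1 Upper bounds

We start with graphs of finite independence number and the following learner.

> **Algorithm 1: Walking through the sample**
>
> **Input:** $5n$ labeled examples, a test point $x$, and a depth $k$.
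>
> 1. Split the sample into five blocks of size $n$.
> 2. For each block, place a token on $x$ and read the block in order. Whenever the point just read is in the token's neighborhood, move the token there. After every $k$ moves, record the label under the token and put the token back on $x$.
> 3. The estimate of a block is the mean of its recorded labels, or 0 if there are none. Return the median of the five estimates.

We use two preliminary lemmas, proved in Appendix A. The first is Turán's theorem for measures. Its second assertion is the light-neighborhood lemma of Bressan et al. (2026).

**Lemma 5.** If $\alpha(G[U])\le a<\infty$ and $\nu$ is a $\sigma$-finite measure on $U$, then
$$\nu(U)^2\le2a\int_U\nu(N[x]\cap U)\,\nu(dx).$$
In particular, $\mathcal D(\{x\in U:d(x)\le\lambda\})\le2a\lambda$ for all $\lambda\ge0$.

So when $\alpha(G)<\infty$, we have $d>0$ almost everywhere. By induction, each $X_t$ then has a density with respect to $\mathcal D$, and $d(X_t)>0$ almost surely.

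**Lemma 6.** If $\alpha(G)<\infty$, the output $h$ of Algorithm 1 satisfies
$$\mathbb E\|h-P^kc\|_2^2\le56\;\mathbb E\min\Bigl\{1,\ \frac1n\sum_{t<k}\frac1{d(X_t)}\Bigr\}.$$

It remains to understand how fast the walk can reach small neighborhoods.

**Lemma 7 (Caro–Wei along a walk).** If $\operatorname{mas}(G)\le r<\infty$, then
$$\mathbb E\frac1{d(X_t)}\le\binom{t+r}{r-1}.$$
If moreover $G$ is undirected, then $\mathbb E[1/d(X_t)]\le\alpha(G)$ for every $t$.

*Proof.* Let $\nu(dx)=\mathcal D(dx)/d(x)$, and let $W_n$ be the set of walks $(x_1,\dots,x_n)$ with $n$ vertices. The law of $(X_0,\dots,X_{n-1})$ has density $d(x_n)$ with respect to $\nu^n$ on $W_n$. Hence
$$\int_{W_n}d(x_n)\,d\nu^n=1,\qquad \nu^n(W_n)=\mathbb E\frac1{d(X_{n-1})}.\tag{1}$$
Put $\omega(n,r)=\binom{n+r-1}{n}$ for $r\ge1$, and $\omega(n,0)=\mathbf 1\{n=0\}$. We prove $\nu^n(W_n)\le\omega(n,r)$ by induction on $r$, where the empty walk has measure 1.

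For a vertex $z$, let $U_z=\{x:z\notin N[x]\}$. Adding $z$ to an acyclic subset of $U_z$ creates no cycle, so $\operatorname{mas}(G[U_z])\le r-1$. Restricting the graph to $U_z$ and conditioning $\mathcal D$ on $U_z$ can only increase $\nu$ there. By induction, the walks with $j$ vertices inside $U_z$ have $\nu^j$-measure at most $\omega(j,r-1)$. This bound is trivial if $\mathcal D(U_z)=0$, which covers the base case $r=1$.

Now draw $z\sim\mathcal D$, and classify the walks in $W_n$ by the last index $s$ with $z\in N[x_s]$, if there is one. The rest of the walk lies in $U_z$. Dropping the constraint between $x_s$ and $x_{s+1}$ and using (1), we get
$$\begin{aligned}\nu^n(W_n)&\le\omega(n,r-1)+\sum_{s=1}^n\omega(n-s,r-1)\int_{W_s}d(x_s)\,d\nu^s\\&=\sum_{j=0}^n\omega(j,r-1)=\omega(n,r).\end{aligned}$$
Taking $n=t+1$ proves the first claim.

If $G$ is undirected, the measure $\pi(dx)=d(x)\mathcal D(dx)$ is invariant under $P$, so $P$ is a contraction on $L^2(\pi)$. Therefore
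$$\mathbb E\frac1{d(X_t)}=\Bigl\langle\frac1d,\,P^t\frac1d\Bigr\rangle_\pi\le\int\frac1{d^2}\,d\pi=\mathbb E\frac1{d(X_0)}\le\alpha(G).\qquad\blacksquare$$

When $\operatorname{mas}(G)=\infty$ these expectations can be infinite, and we use the following inequality instead.

**Theorem 4 (Hardy's inequality for directed graphs).** Let $\alpha(G)\le\alpha<\infty$ and $1<p<\infty$. Let $H=H_{p,\alpha}$ be the unique root in $(1,\infty)$ of
$$(p-1)H^p-pH^{p-1}=\alpha-1.\tag{2}$$
Then, for every $\mathcal D$ and every $f\ge0$,
$$\|\max(f,Pf)\|_p\le H\|f\|_p .$$
For each $p$ and integer $\alpha\ge1$ the constant is best possible, even with $\|Pf\|_p$ on the left.

For instance, $H_{p,1}=p/(p-1)$ and $H_{2,\alpha}=1+\sqrt\alpha$. Sharpness is proved in Section 4.2.

*Proof of the inequality.* By monotone convergence we may assume that $f$ is bounded. We may also assume that $\mathcal D$ has no atoms, by passing to $\mathcal X\times[0,1]$ with the product measure and neighborhoods $N[x]\times[0,1]$. This does not change the independence number.

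Let $g=\max(f,Pf)$, and let $f^*\le g^*$ be the nonincreasing rearrangements of $f$ and $g$ on $(0,1)$. Define
$$\psi(\lambda)=\int(f-\lambda)_+\,d\mathcal D,\qquad \Phi(t,\lambda)=t\lambda-\int_0^tf^*-(\alpha-1)\psi(\lambda).$$

*Step 1: counting edges.* We claim that
$$\int_0^s\Phi(t,g^*(t))\,dt\le0\qquad\text{for all }s\in(0,1].\tag{3}$$
If $g(x)>f(x)$, then $g(x)$ is the mean of $f$ on $N[x]$. Hence
$$\int_{N[x]}(g(x)-f)_+\,d\mathcal D=\int_{N[x]}(f-g(x))_+\,d\mathcal D\le\psi(g(x)).$$
Choose a set $S$ of mass $s$ on which $g$ takes its largest values, and let $U_\lambda=\{x\in S:f(x)\le\lambda<g(x)\}$. For any $x,y$, the set of $\lambda$ with $x,y\in U_\lambda$ has length at most $(g(x)-f(y))_+$. Integrating the last display over $S\cap\{g>f\}$ and applying Lemma 5 gives
$$\int_0^s\psi(g^*(t))\,dt\ge\int_0^\infty\!\!\int_{U_\lambda}\mathcal D(N[x]\cap U_\lambda)\,\mathcal D(dx)\,d\lambda\ge\frac1{2\alpha}\int_0^\infty\mathcal D(U_\lambda)^2\,d\lambda .$$
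We have $\mathcal D(U_\lambda)\ge\bigl(\min\{s,\mathcal D(g>\lambda)\}-\mathcal D(f>\lambda)\bigr)_+$. The right side is the length of the interval $I_\lambda=\{t<s:f^*(t)\le\lambda<g^*(t)\}$.

Two points $t'<t<s$ both lie in $I_\lambda$ exactly when $f^*(t')\le\lambda<g^*(t)$. Therefore
$$\alpha\int_0^s\psi(g^*(t))\,dt\ge\frac12\int_0^\infty|I_\lambda|^2\,d\lambda=\int_0^s\!\!\int_0^t\bigl(g^*(t)-f^*(t')\bigr)_+\,dt'\,dt .$$
Since $g^*(t)\ge f^*(t)$, the inner integral equals $tg^*(t)-\int_0^tf^*+\psi(g^*(t))$. This proves (3).

*Step 2: comparison with the root of $\Phi$.* The function $\Phi(t,\cdot)$ is Lipschitz, with derivative $t+(\alpha-1)\mathcal D(f>\lambda)>0$ almost everywhere. It has a unique root $M(t)\in[f^*(t),\sup f]$. For $t'>t$ we have
$$\Phi(t',M(t))=\int_t^{t'}(M(t)-f^*)\ge0,$$
so $M$ is nonincreasing. We can write $\Phi(t,g^*(t))=\kappa(t)\,(g^*(t)-M(t))$, where
$$\kappa(t)=t+(\alpha-1)\int_0^1\mathcal D\bigl(f>(1-\tau)M(t)+\tau g^*(t)\bigr)\,d\tau .$$
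Both $M$ and $g^*$ are nonincreasing, so the positive function $\kappa$ is nondecreasing. Thus $(g^*)^{p-1}/\kappa$ is nonincreasing, and is almost everywhere a nonnegative mixture of indicators of intervals $(0,s)$. Its product with $\Phi(t,g^*(t))$ is bounded, so (3) and Fubini's theorem give
$$\int_0^1(g^*)^{p-1}(g^*-M)\le0 .$$
By Hölder's inequality, $\|g\|_p\le\|M\|_p$.

*Step 3: integration.* This step follows Cichomski and Osękowski (2022). The set $\{M>\lambda\}$ is an initial interval on which $\Phi(\cdot,\lambda)<0$. By continuity at its right endpoint,
$$\lambda\,|\{M>\lambda\}|\le\int_{\{M>\lambda\}}f^*+(\alpha-1)\psi(\lambda).$$
Multiply by $p(p-1)\lambda^{p-2}$, integrate over $\lambda>0$, and apply Hölder's inequality:
$$(p-1)\|M\|_p^p\le p\|f\|_p\|M\|_p^{p-1}+(\alpha-1)\|f\|_p^p .$$
The left side of (2) is increasing on $[1,\infty)$, so $\|M\|_p\le H\|f\|_p$. $\blacksquare$

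*Proof of the upper bounds in Theorems 2 and 3.* On a disjoint union of complete graphs, $P^2=P$. The linear and polynomial bounds follow from Lemmas 6 and 7, since $\sum_{t<k}\binom{t+r}{r-1}=\binom{k+r}r-1$.

For the exponential bound, let $A=\{d\le\lambda\}$, and let $f_t(x)$ be the probability that the walk from $x$ visits $A$ by time $t$. Then $f_0=\mathbf 1_A$ and $f_{t+1}\le\max(f_t,Pf_t)$. By Theorem 4 and Lemma 5,
$$\|f_k\|_1\le\|f_k\|_p\le H^k(2\alpha\lambda)^{1/p}.$$
Lemma 6 now bounds the expected loss by $56\bigl(H^k(2\alpha\lambda)^{1/p}+k/(n\lambda)\bigr)$. Taking $2\alpha\lambda=(\varepsilon/112)^pH^{-pk}$ and $n=\lceil112k/(\varepsilon\lambda)\rceil$ gives
$$m_k(\varepsilon)=O\bigl(\alpha k\,(112/\varepsilon)^{p+1}H^{pk}\bigr).$$
Put $\ell=\ln B_\alpha\ge1$, $p=2\ell\sqrt k$, and $y=p/(p-\ell)$. Then
$$(p-1)y^p-py^{p-1}=y^p(\ell-1)\ge e^\ell(\ell-1)=\alpha-1,$$
so $H\le y$. As $\ell/p\le1/2$, it follows that $H^{pk}\le e^{k(\ell+\ell^2/p)}=B_\alpha^k\,e^{\ell\sqrt k/2}$. Finally, $\alpha\le e^{2\ell}$, which gives the stated bound. $\blacksquare$

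We turn to Theorem 1, where $\alpha(G)$ may be infinite. The walk may now spend its time in tiny neighborhoods. The next lemma shows that it then rarely changes label.

Let $q_j(x)$ be the probability that the walk from $x$ meets a label other than $c(x)$ within $j$ steps, and put
$$\Delta_j(\lambda)=\sup_{\mathcal D,\ c\in\mathcal C}\int_{\{d\le\lambda\}}q_j\,d\mathcal D .$$

**Lemma 8.** If $\beta=\beta_k<\infty$, then $\Delta_k(\lambda)\to0$ as $\lambda\to0$.

*Proof.* Fix $\mathcal D$ and $c$. The set $V$ of vertices with an oppositely labeled out-neighbor has independence number at most $2\beta$. By Lemma 5, $\mathcal D(V\cap\{d\le\lambda\})\le4\beta\lambda$, so $\Delta_1(\lambda)\le4\beta\lambda$. It suffices to prove, for $2\le j\le k$, that
$$\Delta_j(\lambda)\le4\beta\lambda+4\beta\sqrt\lambda+\sqrt{2\beta\,\Delta_{j-1}(\sqrt\lambda)}.\tag{4}$$
The set $V$ accounts for the first term, and $q_j$ vanishes where $d=0$. On the remaining set $U=\{0<d\le\lambda\}\setminus V$, we have $q_j=Pq_{j-1}$. We split its contribution according to $d(X_1)$.

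*The case $d(X_1)>\sqrt\lambda$.* Call $(x,w)$ *linked* if $x\in U$ and some walk $(x,y,w,\dots)$ of length between 2 and $k$ ends at the label opposite to $c(x)$. If $X_0\in U$ and the label changes by time $j$, then $(X_0,X_2)$ is linked.

For fixed $w$, any independent set of equally labeled points linked to $w$ yields a funnel. By Lemma 5, the points linked to $w$ have mass at most $4\beta\lambda$. Given $X_0$ and $X_1$, the density of $X_2$ is at most $1/\sqrt\lambda$. So this case contributes at most $4\beta\sqrt\lambda$.

*The case $d(X_1)\le\sqrt\lambda$.* Put
$$\phi=q_{j-1}\mathbf 1\{d\le\sqrt\lambda\},\qquad \nu(dx)=\frac{\mathcal D(dx)}{d(x)}\ \text{ on }U,\qquad U_y=\{x\in U:y\in N[x]\}.$$
The contribution is $\int\phi(y)\,\nu(U_y)\,\mathcal D(dy)$.

If $\phi(y)>0$, then $y$ reaches the opposite label within $j-1$ steps. All points of $U_y$ have label $c(y)$, so every independent subset of $U_y$ yields a funnel. Apply Lemma 5 to $U_y$ and integrate over $y$:
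$$\int_{\{\phi>0\}}\nu(U_y)^2\,\mathcal D(dy)\le2\beta\int_U\int_{N[x]\cap U}d(x')\,\nu(dx')\,\nu(dx)\le2\beta\int_Ud(x)\,\nu(dx)\le2\beta .$$
Since $\int\phi^2\,d\mathcal D\le\Delta_{j-1}(\sqrt\lambda)$, the Cauchy–Schwarz inequality gives the last term of (4). $\blacksquare$

*Proof of sufficiency in Theorem 1.* We have $\alpha_2\le2\beta_k<\infty$. The theorem of Bressan et al. therefore supplies, from a separate sample, a predictor $h_1$ with $\mathbb E\|h_1-Pc\|_1\le\varepsilon/4$.

Let $n_0=1$, and choose $n_1,\dots,n_k$ successively so that, for all $\mathcal D$ and $c$,
$$n_t\int(1-d)^{n_{t+1}}\,q_k\,d\mathcal D\le\frac{\varepsilon}{8k}.$$
Lemma 8 makes this possible, because the integral is at most $\Delta_k(\lambda)+e^{-\lambda n_{t+1}}$ for every $\lambda$.

A *trial* starts at the test point $x$. At step $t=1,\dots,k$, it reads $n_t$ fresh examples and moves to the first one in its current neighborhood. If there is none, the trial *stalls* and ends. Its output $Y$ is the label of the last point reached, or $h_1(x)$ if it never moved.

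Extending each block to an infinite sample couples the trial with the true walk. Given that the trial reaches $X_t$, it stalls there with probability $(1-d(X_t))^{n_{t+1}}$, and stalling does not affect the conditional law of the rest of the true walk. After a stall at $X_t$, the conditional mean of $|Y-c(X_k)|$ is at most $q_k(X_t)$ if $t\ge1$. It is at most $|h_1(x)-Pc(x)|+2q_k(x)$ if $t=0$.

The point reached at step $t$ is one of $n_t$ draws from $\mathcal D$, so its subprobability law is at most $n_t\mathcal D$. Hence
$$\mathbb E|Y-c(X_k)|\le\frac\varepsilon4+2\sum_{t<k}n_t\int(1-d)^{n_{t+1}}\,q_k\,d\mathcal D\le\frac\varepsilon2 .$$
Let $h(x)$ be the average of $\lceil\varepsilon^{-2}\rceil$ trials with fresh blocks. Given $x$, the average of the corresponding labels $c(X_k)$ has mean $P^kc(x)$ and standard deviation at most $\varepsilon/2$. Thus $\mathbb E\|h-P^kc\|_2^2\le\mathbb E\|h-P^kc\|_1\le\varepsilon$. $\blacksquare$

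### 4.2 Lower bounds

All our lower bounds use the following form of Assouad's lemma (Assouad, 1983).

**Lemma 9.** Let $(\mathcal D_\sigma,c_\sigma)$, $\sigma\in\{0,1\}^n$, be instances with targets $f_\sigma$. Let $\mu_1,\dots,\mu_n$ be measures with $\sum_i\mu_i\le\mathcal D_\sigma$ for all $\sigma$. Suppose that whenever $\sigma,\sigma'$ differ only in coordinate $i$, the laws of the labeled samples are within total variation $1/2$, and $\int(f_\sigma-f_{\sigma'})^2d\mu_i\ge\gamma$. Then every learner has expected loss at least $n\gamma/8$ on some instance.

*Proof.* Average over $\sigma$. For each $i$, pair the instances that differ only in coordinate $i$. Their sample laws have a common part of mass at least $1/2$, and
$$\tfrac12(h-f_\sigma)^2+\tfrac12(h-f_{\sigma'})^2\ge\tfrac14(f_\sigma-f_{\sigma'})^2 .$$
So each $\mu_i$ contributes at least $\gamma/8$. $\blacksquare$

*Proof of necessity in Theorem 1.* Fix a sample size $m$ and let $n=2m$. If $\alpha_1=\infty$, apply Lemma 9 to the uniform distribution on a shattered independent set of size $n$. There $P^kc=c$, so the loss is at least $1/8$.

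Suppose that $\beta_k=\infty$, and let $j\le k$ be minimal with $\beta_j=\infty$. Take a very wide funnel of length $j$, and let $W=\{w_2,\dots,w_j\}$. For each $l$, the points $x_i$ with $w_l\in N[x_i]$ start a shorter funnel, so there are at most $\beta_{j-1}<\infty$ of them. Discard these walks.

Now every $N[x_i]$ avoids $W$. It follows that $y_i\notin W$ and $y_i\ne x_i$. By independence, $y_i$ is not any other starting point either.

If the funnel was wide enough, we can extract walks indexed by $0,\dots,n$ such that either

- all the $y_i$ are equal, or
- $y_{i'}\in N[x_i]$ only when $i'=i$.

Indeed, if some $y_{i'}$ lies in $n+1$ of the sets $N[x_i]$, we reroute those walks through it. Otherwise, the graph joining distinct $i,i'$ when $y_{i'}\in N[x_i]$ has average degree at most $2n$, and Turán's theorem gives the second alternative.

Let $u=1/(k+1)$. Put mass $u/n$ on each of $x_1,\dots,x_n$, and mass $u$ on each vertex of $W$. For each distinct vertex among $y_1,\dots,y_n$, one bit decides whether its mass is $0$ or $u/n$. The remaining mass goes to $x_0$. Flipping a bit changes the sample law by at most $mu/n\le1/2$ in total variation.

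If $y_i$ has mass zero, the walk from $x_i$ never moves, so $P^kc(x_i)=c(x_i)$. Otherwise it can wait for $k-j$ steps and then follow the funnel. Each of these steps has probability at least $u$, so $|P^kc(x_i)-c(x_i)|\ge u^k$. Lemma 9, with one bit or with $n$ bits, gives expected loss at least $u^{2k+1}/8$, however large $m$ is. $\blacksquare$

From now on $\mathcal C$ is the full class. Lower bounds for an induced subgraph also hold for $G$, since $\mathcal D$ can be supported on that subgraph. The polynomial bounds come from a rare vertex with large influence.

**Lemma 10.** Let $\mathcal D$ have finite support, with $\mathcal D(z)=\zeta\le1/2$ and $\mathcal D(x)\ge1/4$ for some $x\ne z$. Suppose that deleting $z$ and renormalizing $\mathcal D$ changes $P^kc(x)$ by at least $1/4$. Then the disjoint union of $n$ copies of $G$ has $m_k(\varepsilon)=\Omega(n/(\zeta\varepsilon))$ for $\varepsilon\le10^{-4}$.

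*Proof.* Let $\mathcal D_0$ be the renormalized distribution, and put $\mathcal D_s=(1-s^2\zeta)\mathcal D_0+s^2\zeta\delta_z$ for $s\in[0,1]$. Let $J=\lfloor1/(100\sqrt\varepsilon)\rfloor$. By the pigeonhole principle, there are $s,s'$ with $|s-s'|=1/J$ whose targets at $x$ differ by at least $1/(4J)$.

The map $s\mapsto\sqrt{1-s^2\zeta}$ is $\sqrt\zeta$-Lipschitz, so the squared Hellinger distance satisfies
$$\sum_v\bigl(\sqrt{\mathcal D_s(v)}-\sqrt{\mathcal D_{s'}(v)}\bigr)^2\le2\zeta/J^2 .$$
Give each copy mass $1/n$, and let one bit choose between $\mathcal D_s$ and $\mathcal D_{s'}$ on it. Squared Hellinger distance is subadditive over samples and dominates squared total variation. So Lemma 9 applies when $m\le nJ^2/(8\zeta)$, with $\gamma=1/(64nJ^2)$. The loss is then at least $1/(512J^2)>\varepsilon$. $\blacksquare$

*Proof of the polynomial lower bounds.* We apply Lemma 10 to three graphs.

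*A one-way edge $x\to z$.* Take $\zeta=1/(2k)$ and $c=\mathbf 1_{\{z\}}$. Then $P^kc(x)=1-(1-\zeta)^k>1/4$, and this becomes 0 when $z$ is deleted.

*An undirected path $x-z-x'$.* Take masses proportional to $k,1,k$, and $c=\mathbf 1_{\{x\}}$. Then
$$P^kc(x)-P^kc(x')=\Bigl(\frac k{k+1}\Bigr)^k\le\frac12 .$$
This difference becomes 1 when $z$ is deleted, so the target at one endpoint changes by at least $1/4$.

A graph that is not a disjoint union of complete graphs contains one of these two as an induced subgraph. This proves the lower bound in Theorem 2(2). For Theorem 3(1), take $\lfloor\alpha/2\rfloor$ copies of the path, and add an isolated vertex if $\alpha$ is odd.

*The cycle $v_0\to\dots\to v_r\to v_0$.* Let $q=4r/k\le1/6$ and $\eta=q/(1-q)$. Give $v_i$ weight $\eta^i$ for $i<r$, give $v_r$ weight $\eta^{r-1}\cdot2q/(1-2q)$, and normalize. Then $\mathcal D(v_0)\ge1/2$ and $\mathcal D(v_r)\le(3q)^r$. The walk advances with probability $q$ from each of $v_0,\dots,v_{r-2}$, and with probability $2q$ from $v_{r-1}$.

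Take $c=\mathbf 1_{\{v_{r-1}\}}$. The numbers $a_t=P^tc(v_0)$ satisfy $a_0=0$ and $a_{t+1}\le(1-2q)a_t+q$, so $a_k\le1/2$. When $v_r$ is deleted, $v_{r-1}$ becomes absorbing and is reached in expected time $(r-1)/q\le k/4$. Markov's inequality then gives $a_k\ge3/4$. This proves Theorem 3(2). $\blacksquare$

*Proof of the exponential lower bounds.* Applying Lemma 9 to the concepts $0$ and $\mathbf 1_A$ shows that
$$m\,\mathcal D(A)\le\tfrac12\quad\Longrightarrow\quad\text{the worst-case expected loss is at least }\tfrac18\|P^k\mathbf 1_A\|_2^2.\tag{5}$$

Suppose that $\alpha(G)<\infty=\operatorname{mas}(G)$. By Ramsey's theorem, $G$ has an induced transitive tournament on $n\ge ke^k$ vertices. Identify it with $\{1/n,2/n,\dots,1\}$, where $N[y]=\{y':y'\le y\}$, and let $\mathcal D$ be uniform.

A step from $y$ goes to $\lceil nyU\rceil/n\le yU+1/n$, with $U$ uniform on $(0,1)$. So $X_k\le U_1\cdots U_k+e^{-k}$ for independent uniform $U_i$. Let $A=\{y\le2e^{-k}\}$. Since $\mathbb E\ln(1/U)=1$, the central limit theorem gives $P^k\mathbf 1_A\ge1/3$ throughout the tournament when $k$ is large. By (5), any $m\le e^k/4$ leaves loss at least $1/72$. This completes Theorem 2.

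For Theorem 3(3), fix $\theta\in(0,1)$ and define a graph $S_{\alpha,\theta}$ on $\{1,\dots,\alpha\}\times(0,1]$ by
$$N[(i,t)]=\{(i,t'):t'\le t\}\cup\{(i',t'):i'\ne i,\ t'\le\theta t\}.$$
Each of its $\alpha$ legs is a tournament, and the points $(i,1)$ are independent, so its independence number is $\alpha$.

Under the uniform distribution, each step multiplies the height $t$ by an independent copy of a variable $R\in(0,1)$. The density of $R$ is proportional to $1+(\alpha-1)\mathbf 1_{(0,\theta]}$. Take $\theta=1/B_\alpha$ and $\ell=\ln B_\alpha$, so that $(\alpha-1)\theta=\ell-1$. Then
$$\mathbb E\ln\frac1R=\frac{1+(\alpha-1)\theta(1+\ell)}{1+(\alpha-1)\theta}=\ell .$$
Let $A=\{t\le B_\alpha^{-k}\}$. The central limit theorem again gives $P^k\mathbf 1_A\ge1/3$ for large $k$, and (5) gives $m_k(\varepsilon)\ge B_\alpha^k/2$. $\blacksquare$

*Proof of sharpness in Theorem 4.* Use $S_{\alpha,\theta}$ with $\theta=H^{-p}$. For $0<b<1/p$, the function $t^{-b}$ lies in $L^p$ and is an eigenfunction of $P$ with eigenvalue $\mathbb ER^{-b}$. As $b\uparrow1/p$, this eigenvalue tends to
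$$\mathbb ER^{-1/p}=\frac p{p-1}\cdot\frac{H^p+(\alpha-1)H}{H^p+\alpha-1}=H,\tag{6}$$
where the last equality follows by substituting (2). $\blacksquare$

## 5. Discussion

The base $B_\alpha$ describes fixed accuracy and growing depth. Appendix B treats the opposite order of limits. As $\varepsilon\to0$, the rate $\widetilde O(1/\varepsilon)$ holds for the full class at every depth, and the sharp base becomes $(1+\sqrt\alpha)^2$. For tournaments, the worst-case base thus moves from $e$ to 4.

Two quantitative questions remain open. Theorem 2 identifies the growth type of every graph with finite independence number, and Theorem 3 gives the worst case within each type, but we do not know the exact degree or base for every individual graph. Also, the learner used for Theorem 1 only establishes learnability. We have not determined the optimal rates for general pairs $(G,\mathcal C)$ with $\alpha(G)=\infty$.

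## Appendix A. Missing proofs

*Proof of Lemma 5.* By monotone convergence and scaling, assume that $\nu$ is a probability measure on $U$. Let $I$ be the integral in the statement. Draw $n$ independent points from $\nu$, and join two indices when one of their points is in the neighborhood of the other.

This graph has independence number at most $a$. By Turán's theorem, it has at least $n(n/a-1)/2$ edges. Its expected number of edges is at most $n(n-1)I$. Letting $n\to\infty$ gives $I\ge1/(2a)$.

For the second assertion, apply the first to $\mathcal D$ on $U'=U\cap\{d\le\lambda\}$. This gives $\mathcal D(U')^2\le2a\lambda\,\mathcal D(U')$. $\blacksquare$

*Proof of Lemma 6.* Fix $x$ with $d(x)>0$, let $\mu=P^kc(x)$, and extend one block to an infinite sample. Call each run of $k$ moves a *round*. Round $i$ reads $T_i$ points and records a label $Y_i$. The pairs $(T_i,Y_i)$ are i.i.d., and $\mathbb EY_i=\mu$.

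Given the trajectory of a round, its waiting times are geometric with means $1/d(X_t)$. By Jensen's inequality,
$$\tau:=\mathbb E\min\{1,T_1/n\}\le\mathbb E\Bigl[\min\Bigl\{1,\frac1n\sum_{t<k}\frac1{d(X_t)}\Bigr\}\Bigm|X_0=x\Bigr].$$
Since $\mathbf 1\{\sum_{i\le j}T_i>n\}\le\sum_{i\le j}\min\{1,T_i/n\}$, the block completes fewer than $j$ rounds with probability at most $j\tau$.

The running means $\bar Y_i$ form a reverse martingale. Doob's maximal inequality gives
$$\mathbb P\Bigl(\sup_{i\ge j}|\bar Y_i-\mu|>u\Bigr)\le\frac1{4ju^2}.$$
For $0<u\le1$, take $j=\lceil1/(2u\sqrt\tau)\rceil$. The block's estimate then errs by more than $u$ with probability at most $j\tau+1/(4ju^2)\le2\sqrt\tau/u$.

The median errs by more than $u$ only if three of the five independent blocks do. This has probability at most $80\tau^{3/2}/u^3$. Hence
$$\mathbb E(h(x)-\mu)^2\le\int_0^{4\sqrt\tau}2u\,du+\int_{4\sqrt\tau}^\infty\frac{160\,\tau^{3/2}}{u^2}\,du=56\tau .$$
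Integrating over $x$ proves the lemma. $\blacksquare$

## Appendix B. High accuracy

**Proposition 11.** Let $\mathcal C$ be the full class and $H=1+\sqrt\alpha$. Every graph with independence number $\alpha<\infty$ satisfies, for $0<\varepsilon<1$,
$$m_k(\varepsilon)=O\Bigl(\frac{kH^{2k}}\varepsilon\log\frac{H^{2k}}\varepsilon\Bigr).$$
Some such graph satisfies $\liminf_{\varepsilon\to0}\varepsilon\,m_k(\varepsilon)\ge H^{2k}e^{-O_\alpha(\sqrt k)}$.

*Proof.* We use a fresh block of $n$ examples for each layer, as in layer-wise sampling (Chen et al., 2018). Let $\hat f_0=c$. Let $\hat f_j(x)$ be the mean of $\hat f_{j-1}$ over the points of block $j$ in $N[x]$, or 0 if there are none. Computing $\hat f_k$ uses $c$ only on the first block.

Put $\xi_j=\hat f_j-P\hat f_{j-1}$. Given that $K$ points of block $j$ fall in $N[x]$, the mean of $\xi_j(x)^2$ is at most $1/(K+1)$. Since $K$ is binomial, $\mathbb E\,\xi_j(x)^2\le\min\{1,1/(nd(x))\}$. By Lemma 5,
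$$\mathbb E\|\xi_j\|_2^2\le\int_0^1\min\Bigl\{1,\frac{2\alpha}{nu}\Bigr\}\,du\le\frac{2\alpha(1+\ln n)}n .$$
Now $\hat f_k-P^kc=\sum_{j=1}^kP^{k-j}\xi_j$, and $\sum_{i<k}H^i\le H^k/\sqrt\alpha$. Theorem 4 with $p=2$ and Minkowski's inequality give expected loss at most $2H^{2k}(1+\ln n)/n$. This proves the upper bound.

For the lower bound, use $S_{\alpha,\theta}$ with $\theta=H^{-2}$, and let $A=\{t\le\eta\}$. Let $\Pi,\Pi'$ be independent products of $k$ independent copies of $R$. As $\eta\to0$,
$$\frac{\|P^k\mathbf 1_A\|_2^2}{\eta}=\mathbb E\min\Bigl\{\frac1\eta,\frac1\Pi,\frac1{\Pi'}\Bigr\}\longrightarrow\Gamma:=\mathbb E\Bigl[(\Pi\Pi')^{-1/2}e^{-|\ln\Pi-\ln\Pi'|/2}\Bigr].$$
By (5), $\liminf_{\varepsilon\to0}\varepsilon\,m_k(\varepsilon)\ge\Gamma/16$.

By (6), reweighting each factor by $R^{-1/2}/H$ gives a new probability law. Under this law, $\ln\Pi-\ln\Pi'$ has mean zero and variance $O_\alpha(k)$. Jensen's inequality therefore yields $\Gamma\ge H^{2k}e^{-O_\alpha(\sqrt k)}$. $\blacksquare$
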